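# Robust Correlation Matrices Computed from Subsets of the Variables: Influence Functions and the Smallest Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlation derived from a robust affine equivariant scatter matrix depends on all $p$ variables. This paper determines how much of that dependence can be removed when equivariance is dropped, but the matrix must stay positive semidefinite and Fisher consistent at the normal model. Suppose the matrix is a differentiable function of finitely many regular bounded-influence statistics, each computed from a proper subset of the variables. Then three different subsets of size $p-1$ are necessary, and they are sufficient. Suppose instead that the matrix is only required to be regular at a normal model with one collinearity involving all variables, with an influence function that is a sum of bounded functions of $k$ variables each. Then the threshold is $k=\lceil 2p/3\rceil$. Finally, near almost every such model, no Lipschitz function of finitely many regular, asymptotically linear, bounded-influence statistics of at most $p-2$ variables estimates the smallest eigenvalue with uniformly vanishing relative error.

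## 1 Introduction

Principal component analysis (PCA) is commonly made resistant to outliers by extracting eigenvalues and eigenvectors from a robust covariance or correlation matrix. For a correlation matrix derived from an affine equivariant scatter functional, Croux and Haesbroeck (2000) showed that the influence function is the classical one multiplied by a weight $\alpha(d(x))$, where $d(x)$ is the Mahalanobis distance. They pointed out a side effect. Since $d(x)$ involves every component of $x$, the robust correlation between two variables is affected by all the others.

This is inconvenient. Adding a variable changes every correlation, and one bad cell can remove a whole observation (Alqallaf et al. 2009). One would therefore like to know how many of the other variables a robust correlation really needs.

The two extreme cases have been much studied. At one end are the affine equivariant estimators. At the other end are the pairwise estimators (Gnanadesikan and Kettenring 1972, Devlin et al. 1981), and each familiar one gives something up. The sine transform of Kendall's tau is consistent and has a bounded influence function (Croux and Dehon 2010), but can produce negative eigenvalues. The Gaussian rank correlation is consistent and positive semidefinite, but has an unbounded influence function (Boudt et al. 2012). Product moments of bounded transformations are positive semidefinite, but not consistent (Raymaekers and Rousseeuw 2021). Indefinite matrices are usually repaired, either by moving to a nearby semidefinite matrix (Rousseeuw and Molenberghs 1993, Higham 2002) or by returning to the full data (Maronna and Zamar 2002).

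The closest impossibility result appears to be that of Virta (2018). A scatter functional which is equivariant under all linear maps, including the selection of variables, and Wasserstein continuous at the normal model is the covariance matrix. That theorem uses equivariance. It leaves open whether a few auxiliary variables per entry, or half of the variables, would be enough without it.

In this paper no equivariance is assumed and arbitrary families of subsets are allowed. For regular functionals with bounded influence functions, the families that suffice are characterized exactly. The answer depends on how the subsets are used. If each is summarized separately and the summaries are combined smoothly, subsets of $p-1$ variables are needed. If the analysis of one subset may be tuned by what is found in the others, two thirds of the variables are needed. Both bounds are attained by explicit functionals.

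Section 2 proves the two-thirds bound, and Section 3 treats separately computed statistics. Section 4 shows that the obstruction is visible in uncontaminated samples and survives Lipschitz repairs. Section 5 concludes. Proofs are collected in the Appendix.

## 2 Influence Functions at a Collinear Model

Let $p\ge3$, and write $F_P=N(0,P)$ for a correlation matrix $P$, possibly singular. For $S\subseteq\{1,\dots,p\}$, the corresponding subvector and principal submatrix are $x_S$ and $P_S$. Let $\mathcal P$ be the set of correlation matrices whose proper principal submatrices are all nonsingular, and let $\mathcal P_0$ consist of its singular members. A matrix $P\in\mathcal P_0$ has rank $p-1$, and its unit null vector $c$ has no zero component. The distribution $F_P$ then has support
$$H=\{x: c^\top x=0\}.$$
The set $\mathcal P_0$ is a smooth hypersurface, and "almost every $P\in\mathcal P_0$" refers to its surface measure.

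Consider a functional $R$ sending distributions on $\mathbb R^p$ to symmetric $p\times p$ matrices. It is *Fisher consistent* if $R(F_P)=P$ for all $P\in\mathcal P$, and *positive semidefinite* if all its values are. Since the model has unit variances, this covers scatter functionals as well as *correlation functionals*, which have unit diagonal. All functionals are assumed Borel measurable.

Let $\mathcal S$ be a family of subsets such that $P_S$ is nonsingular for every $S\in\mathcal S$. A real, vector or matrix valued functional $T$ is called *$\mathcal S$-regular at $P$* if there is a function
$$\psi(x)=\sum_{S\in\mathcal S}\psi_S(x_S),\qquad\text{each }\psi_S\text{ bounded and measurable},$$
such that
$$T((1-\varepsilon)F_P+\varepsilon\Delta_x)=T(F_P)+\varepsilon\psi(x)+o(\varepsilon)\tag{2.1}$$
as $\varepsilon\downarrow0$, for Lebesgue almost every $x$, and
$$T(F_Q)=T(F_P)+\int\psi\,dF_Q+o(\|Q-P\|)\tag{2.2}$$
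as the correlation matrix $Q$ tends to $P$. Here $\Delta_x$ is the point mass at $x$.

Condition (2.1) says that $\psi$ is the influence function. Condition (2.2) is the customary first-order expansion along the model (Hampel et al. 1986, Chapter 4), and it includes $\int\psi\,dF_P=0$. By the chain rule, a differentiable function of $\mathcal S$-regular functionals is $\mathcal S$-regular. The additive form of $\psi$ expresses that, to first order, only the margins in $\mathcal S$ matter.

At a matrix of rank $p-1$, the influence function of the smallest eigenvalue of $R$ is $c^\top\psi(x)c$. The first lemma records what semidefiniteness and consistency impose on a smoothed version of it.

**Lemma 1.** *Let $P$ be a correlation matrix of rank $p-1$ with unit null vector $c$, and let $P_S$ be nonsingular for all $S\in\mathcal S$. Let $R$ be positive semidefinite and $\mathcal S$-regular at $P$, with $R(F_Q)=Q$ for $Q$ near $P$. Put*
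$$W(x)=E[c^\top\psi(x+X)c],\qquad X\sim F_P .$$
*Then $W=\sum_{S\in\mathcal S}V_S$, where $V_S$ is a function of $x_S$ that is bounded together with each of its derivatives. Moreover*
$$W\ge0\ \text{ on }\mathbb R^p,\qquad W=0\ \text{ on }H,\qquad \operatorname{tr}\{(I-P)\nabla^2W(0)\}=2.\tag{2.3}$$

The classical estimator gives $W(x)=(c^\top x)^2$. This satisfies (2.3) and is a sum of functions of two variables, but these are unbounded. With bounded terms, far more variables are required.

**Theorem 1.** *For a family $\mathcal S$ of proper subsets of $\{1,\dots,p\}$, the following are equivalent.*

*(i) Some Fisher consistent, positive semidefinite functional is $\mathcal S$-regular at some $P\in\mathcal P_0$.*

*(ii) There are three sets in $\mathcal S$ such that every variable belongs to at least two of them.*

*(iii) Some Fisher consistent, positive semidefinite correlation functional depends only on the margins in $\mathcal S$ and is $\mathcal S$-regular at every $P\in\mathcal P$.*

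*In particular, the subsets of size $k<p$ form such a family if and only if $k\ge 2p/3$.*

The functional in (iii) is built from Kendall's tau. Let $X,X'$ be independent with distribution $G$. Let $\Gamma(G)$ be the diagonal matrix of marginal interquartile ranges, normalized to equal one at $N(0,1)$, with any zero replaced by one. For $Y=\Gamma(G)^{-1}(X-X')$, define
$$\kappa_G(u,v)=\cos\Big(\pi\Pr\big[\,1\{u^\top Y>0\}\ne1\{v^\top Y>0\}\,\big]\Big).$$
The matrix $K=K(G)$ with entries $\kappa_G(e_i,e_j)$ is the usual sine transform of Kendall's tau when the margins are continuous.

**Lemma 2.** *(a) For any $G$ and any three vectors $u_1,u_2,u_3$, the matrix $(\kappa_G(u_a,u_b))$ is positive semidefinite with unit diagonal.*

*(b) Let $P\in\mathcal P$, let $\mathcal S$ be a family of proper subsets, and let $S\in\mathcal S$. For nonzero $u,v$ supported on $S$, $\kappa_{F_P}(u,v)$ is the correlation of $u^\top X$ and $v^\top X$ under $F_P$. If the functionals $u(G),v(G)$ are supported on $S$, $\mathcal S$-regular at $P$, and linearly independent at $F_P$, then $\kappa_G(u(G),v(G))$ is $\mathcal S$-regular at $P$.*

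Part (a) is the known description of $3\times3$ correlation matrices by spherical triangles (see Barrett et al. 1993). To use it, partition the variables into three nonempty blocks $B_1,B_2,B_3$, and write
$$K=\begin{pmatrix}M&r\\ r^\top&1\end{pmatrix}.$$
If $M$ is not positive definite, replace it by the identity. Put $w=(-r^\top M^{-1},1)^\top$, let $w_a$ agree with $w$ on $B_a$ and vanish elsewhere, and let $s_a=\max(w_a^\top Kw_a,0)^{1/2}$. Define
$$C=\begin{pmatrix}M&r\\ r^\top& r^\top M^{-1}r+q\end{pmatrix},\qquad q=\sum_{a,b=1}^3s_as_b\,\kappa_G(w_a,w_b).\tag{2.4}$$
Let $R$ be $C$ rescaled to unit diagonal. If $C_{pp}=0$, then $r=0$, and $R_{pp}$ is simply set to one.

In words, the residual of the last variable on the others is split into three parts, and its variance $q$ is rebuilt from the three pairs of parts. No more than two blocks are ever examined jointly.

## 3 Robust PCA based on Marginal Statistics

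In (2.4), the directions examined in one margin are determined with the help of the other margins. Estimators computed entry by entry do not have this freedom.

Call a real functional a *robust marginal statistic on $S$* if it depends only on the margin $S$ and is $\{S\}$-regular at every $P$ for which $P_S$ is nonsingular. Its influence function then depends on $P$ only through $P_S$. The bound on the influence function need not be uniform in $P_S$, and no regularity is required at singular margins. The intended examples are a Kendall correlation, or an entry of a robust scatter matrix computed from the variables in $S$.

**Theorem 2.** *For a family $\mathcal S$ of proper subsets of $\{1,\dots,p\}$, the following are equivalent.*

*(i) There is a Fisher consistent, positive semidefinite functional $R=g(T)$, where $T=(T_1,\dots,T_m)$ consists of robust marginal statistics on sets in $\mathcal S$, and $g$ is differentiable at $T(F_P)$ for every $P\in\mathcal P_0$.*

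*(ii) $\mathcal S$ contains three different sets of size $p-1$.*

*(iii) There is a Fisher consistent, positive semidefinite correlation functional each of whose entries is a robust marginal statistic on a set in $\mathcal S$.*

For instance, one may compute regular bounded-influence scatter matrices from all subsets of $p-2$ variables and combine them in any differentiable way. If the result is Fisher consistent, it is not positive semidefinite. From $p=6$ onwards, the threshold $p-1$ is strictly larger than that of Theorem 1.

The functional in (iii) uses the standard parametrization by partial correlations (e.g. Joe 2006). Relabel the variables so that the three sets omit variables 1, 2 and 3 respectively, and put $Z=\{4,\dots,p\}$. Let $M=K_Z$, replaced by the identity if it is not positive definite. For $a=1,2,3$, let $r_a=(K_{ia})_{i\in Z}$, replaced by zero if $r_a^\top M^{-1}r_a\ge1$. Put $s_a=(1-r_a^\top M^{-1}r_a)^{1/2}$, and define $u_a$ by $u_a^\top x=x_a-r_a^\top M^{-1}x_Z$. Then set
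$$R_Z=M,\qquad (R_{ia})_{i\in Z}=r_a,\qquad R_{ab}=r_a^\top M^{-1}r_b+s_as_b\,\kappa_G(u_a,u_b)\quad(a,b\le3).\tag{3.1}$$

One might hope to confine the large subsets to a few exceptional entries. This is not possible either.

**Corollary 1.** *Let $p\ge4$ and let $R$ be a Fisher consistent, positive semidefinite correlation functional. Suppose that each $R_{ij}$, $i<j$, is a robust marginal statistic on a set $S_{ij}\supseteq\{i,j\}$, which may contain all the variables. Then*
$$\max_{i<j}|S_{ij}|\ge p-1\qquad\text{and}\qquad\binom p2^{-1}\sum_{i<j}|S_{ij}|\ge2+\frac{p-2}{6}.$$

## 4 Estimation of the Smallest Eigenvalue

Projection onto the semidefinite matrices escapes Theorem 2, because it is not differentiable at singular matrices. This section shows that such a repair does not restore the accuracy of the smallest eigenvalue $\lambda_p$.

The affine equivariant case provides the benchmark. At a nonsingular $F_P$, such a scatter estimator is distributed as $P^{1/2}C_n^0P^{1/2}$, where $C_n^0$ is its value at a standard normal sample. Let $a_n\le b_n$ be the extreme eigenvalues of $C_n^0$. The estimator lies between $a_nP$ and $b_nP$, so its correlation matrix $R_n$ satisfies
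$$a_n/b_n\le\lambda_j(R_n)/\lambda_j(P)\le b_n/a_n .$$
For a consistent estimator, the relative error of every eigenvalue therefore vanishes uniformly in $P$. Very small eigenvalues are of practical interest: the simulation in Croux and Haesbroeck (2000) has $n=50$ and $\lambda_p=0.002$.

Now let $T=(T_1,\dots,T_m)$ consist of robust marginal statistics on sets $S_1,\dots,S_m$, with influence functions $\psi_a$. Let $T_n$ be a corresponding estimator, whose $a$th component is computed from the variables in $S_a$. Assume that
$$T_{n,a}=T_a(F_P)+\frac1n\sum_{i=1}^n\psi_a(x_i)+o_p(n^{-1/2})\tag{4.1}$$
for samples from $F_P$, whenever $P_{S_a}$ is nonsingular. For $P\in\mathcal P_0$ and $h\ge0$, put
$$P_n=(1-h/\sqrt n)\,P+(h/\sqrt n)\,I .$$
Its smallest eigenvalue is $h/\sqrt n$, so it is nonsingular when $h>0$.

**Theorem 3.** *Assume (4.1), and suppose that $|S_a|\le p-2$ for all $a$. For almost every $P\in\mathcal P_0$, the following hold for samples of size $n$ from $F_{P_n}$.*

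*(a) If $g(T)$ is Fisher consistent and $g$ is differentiable at $T(F_P)$, then there is a $\sigma>0$ such that, for every $h\ge0$,*
$$\sqrt n\,\lambda_p(g(T_n))\xrightarrow{d}N(h,\sigma^2).$$
*The probability of a negative eigenvalue thus tends to $\Phi(-h/\sigma)>0$, where $\Phi$ is the standard normal distribution function.*

*(b) Let $\ell_n$ be real functions with a common Lipschitz constant on a neighborhood of $T(F_P)$. Then there is at most one $h>0$ for which $\ell_n(T_n)/\lambda_p(P_n)\to1$ in probability.*

The exception in (b) is unavoidable, since the constant $\ell_n=h/\sqrt n$ is exact for one value of $h$. Projections onto closed convex sets are Lipschitz, and so is $\lambda_p$. Part (b) therefore covers the truncation of negative eigenvalues and the nearest correlation matrix. It also covers shrinkage towards the identity with a weight in $[0,1]$ that depends on $n$.

## 5 Conclusion

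The dependence of a robust correlation on the other variables is not merely a consequence of affine equivariance. When the entries are regular bounded-influence statistics, consistency and semidefiniteness alone force some entry to use at least $p-1$ variables. They also force the average entry to use more than a sixth of the variables. Letting the margins inform each other lowers the required size to $\lceil2p/3\rceil$, and no further if regularity is to hold at a collinear model.

The negative results already hold with known means and variances. They do not apply to estimators with unbounded influence functions, or to those without a first-order expansion. The constructions (2.4) and (3.1) serve to show that the thresholds are exact. Their breakdown points, their efficiencies and their behavior at singular matrices outside $\mathcal P_0$ have not been studied here, and the constant $1/6$ in Corollary 1 is not claimed to be optimal.

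## 6 Appendix

**Proof of Lemma 1:** Let $\varphi$ be a bounded function of $x_S$, with $P_S$ nonsingular, and put $U(x)=E\varphi(x+X)$. As a convolution with a normal density on $\mathbb R^S$, $U$ is a function of $x_S$ that is bounded together with each of its derivatives. This gives the decomposition of $W$. The derivative of a normal density with respect to the $(i,j)$ correlation equals its mixed derivative in $x_i$ and $x_j$ (Plackett 1954). Hence
$$\int\varphi\,dF_Q=U(0)+\tfrac12\operatorname{tr}\{(Q-P)\nabla^2U(0)\}+o(\|Q-P\|).\tag{6.1}$$

Since $R$ is positive semidefinite and $c^\top R(F_P)c=0$, (2.1) gives $c^\top\psi c\ge0$ almost everywhere. The function
$$W_1(x)=E[c^\top\psi(x+X/\sqrt2)c]$$
is then nonnegative almost everywhere by Fubini's theorem, and everywhere by continuity. Also $W(x)=EW_1(x+X/\sqrt2)$, so $W\ge0$. By (2.2), $W(0)=0$. As $X$ has support $H$, this forces $W_1=0$ on $H$, and therefore $W=0$ on $H$.

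Finally take $Q=(1-t)P+tI$, for which $c^\top R(F_Q)c=t$. Comparing (2.2) with (6.1) as $t\downarrow0$ yields the trace identity. $\square$

**Proof of Lemma 2:** (a) Write $\kappa_G(u_a,u_b)=\cos\theta_{ab}$, where $\theta_{ab}/\pi$ is the probability that two indicators disagree. These angles satisfy the triangle inequalities. Among three indicators at most two pairs disagree, so also $\theta_{12}+\theta_{13}+\theta_{23}\le2\pi$. It follows that
$$\cos(\theta_{12}+\theta_{13})\le\cos\theta_{23}\le\cos(\theta_{12}-\theta_{13}).$$
This says that $(\cos\theta_{23}-\cos\theta_{12}\cos\theta_{13})^2\le\sin^2\theta_{12}\sin^2\theta_{13}$, which is the nonnegativity of the determinant. The smaller principal minors are clearly nonnegative.

(b) Let $\tau_G(u,v)$ be the disagreement probability computed without rescaling, so that
$$\kappa_G(u,v)=\cos\{\pi\tau_G(\Gamma^{-1}u,\Gamma^{-1}v)\}.$$
By Sheppard's classical formula, $\pi\tau_{F_P}(u,v)$ is the arccosine of the correlation of $u^\top X$ and $v^\top X$. This proves the first assertion. It also shows that $\tau_{F_P}$ is smooth at linearly independent pairs supported on $S$.

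Let $G$ approach $F_P$ as in (2.1) or (2.2), and let $\delta$ be $\varepsilon$ or $\|Q-P\|$ respectively. The $S$-margin $\nu$ of $G-F_P$ has total variation $O(\delta)$. Expanding $G\otimes G$ gives, uniformly over nonzero $u,v$ supported on $S$,
$$\tau_G(u,v)=\tau_{F_P}(u,v)+2\int\eta_{u,v}\,d\nu+O(\delta^2),\tag{6.2}$$
where $\eta_{u,v}(x)=\Pr[\,u^\top(x-X)\cdot v^\top(x-X)<0\,]$ and $X\sim F_P$.

For each $x$, $\eta_{u,v}(x)$ is continuous in $(u,v)$ at nonzero vectors. Moreover $\nu/\delta$ is either a fixed measure or has a density dominated by a fixed integrable function. Thus, if $(u,v)$ converges to a pair $(u_0,v_0)$ of nonzero vectors, replacing $\eta_{u,v}$ by $\eta_{u_0,v_0}$ in (6.2) costs only $o(\delta)$.

The interquartile ranges of the variables in $S$ have bounded influence functions with mean zero, and are constant along the model. They are therefore $\mathcal S$-regular, and so are $\Gamma^{-1}u(G)$ and $\Gamma^{-1}v(G)$. Substituting these vectors in (6.2) gives both (2.1) and (2.2). The influence function is a linear combination of their influence functions and of $\eta_{u_0,v_0}-\tau_{F_P}(u_0,v_0)$, which is a bounded function of $x_S$.

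For later use, (6.2) and $\Gamma_S=I+O(\delta)$ also give
$$\kappa_G(u,v)=\kappa_{F_P}(u,v)+O(\delta),\tag{6.3}$$
uniformly over nonzero $u,v$ supported on $S$. $\square$

The lower bounds rest on the next lemma. Its first step, eliminating terms by finite differences, is a standard device for sums of ridge functions (cf. Diaconis and Shahshahani 1984). For a vector $c$ without zero components, put
$$d_{kl}=e_k/c_k-e_l/c_l\in H .$$
Every line parallel to a coordinate axis meets $H$. The following fact will be used repeatedly:
$$\text{a function that vanishes on }H\text{ and does not depend on some }x_k\text{ is identically zero.}\tag{6.4}$$

**Lemma 3.** *Let $c$ have no zero component, and let $\mathcal S$ be a family of proper subsets. Let $W=\sum_{S\in\mathcal S}V_S$, where $V_S$ is a function of $x_S$ that is bounded together with each of its derivatives. Suppose that $W$ vanishes on $H$, but not identically. Then there are a partition of $\{1,\dots,p\}$ into classes and a nonzero function $f$, which is a finite linear combination of translates of $W$ by vectors of $H$, such that:*

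*(a) $f$ is invariant in the direction $d_{kl}$ whenever $k$ and $l$ are in the same class;*

*(b) at least one class contains the complement of a set in $\mathcal S$;*

*(c) if $W\ge0$, at least three classes do.*

**Proof of Lemma 3:** Start with $f=W$ and go once through all pairs $k<l$. If the current $f$ is invariant in the direction $d_{kl}$, leave it unchanged. Otherwise replace it by $f(\cdot+td_{kl})-f$, with $t$ chosen so that this is not identically zero. Invariances already present are preserved by these steps. The outcome is a nonzero function $f=DW$, where $D$ is a product of commuting difference operators along $H$. In particular $f=0$ on $H$.

Write $k\sim l$ if $f$ is invariant in the direction $d_{kl}$. Since $d_{kl}+d_{lj}=d_{kj}$, this is an equivalence relation, and its classes satisfy (a). If $k\not\sim l$, then $D$ contains a difference along $d_{kl}$, which annihilates every $V_S$ with $k,l\notin S$. Hence
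$$f=\sum_{S\in\mathcal S'}DV_S,\tag{6.5}$$
where $\mathcal S'$ consists of the sets whose complement lies within a single class. Since $f\ne0$, (b) follows.

For (c), let $L$ be the span of the $d_{kl}$ with $k\sim l$. Average (6.5) over translations by the ball of radius $\rho$ in $L$; if $L=\{0\}$, do nothing. The left side is unchanged. The averages of the $DV_S$ are uniformly bounded and uniformly Lipschitz. Along a sequence $\rho\to\infty$, they therefore converge locally uniformly to functions $\bar V_S$ of $x_S$.

These limits are invariant under $L$, because $DV_S$ is bounded and a fixed shift changes a vanishing fraction of the ball. Suppose the complement of $S$ lies in the class $B$, and take $k\notin S$. Then $\bar V_S$ is invariant in the direction $e_k$ and in all directions $d_{kl}$ with $l\in B$. So it does not depend on any variable in $B$.

Assume that at most two classes occur in this way. Then there are $k\ne l$ such that $f$ is the sum of a function not depending on $x_k$ and a function not depending on $x_l$. Thus $\partial_l\partial_kf=0$. If $W\ge0$, every point of $H$ minimizes $W$, so $\nabla W$ and hence $\nabla f$ vanish on $H$. Applying (6.4) first to $\partial_kf$ and then to $f$ gives $f=0$, a contradiction. $\square$

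**Proof of Theorem 1:** That (iii) implies (i) is immediate. If (i) holds, Lemma 1 provides a nonzero $W$ to which Lemma 3(c) applies. Three sets in $\mathcal S$ then have pairwise disjoint complements, which is (ii).

Assume (ii). Enlarge the three complements to a partition $B_1,B_2,B_3$, and define $R$ by (2.4). The union of any two blocks lies in a set of $\mathcal S$, so $R$ depends only on the margins in $\mathcal S$. Lemma 2(a) gives $q\ge0$. Since $q$ is the Schur complement of $M$ in $C$, both $C$ and $R$ are positive semidefinite.

Let $P\in\mathcal P$, and let $G$ approach $F_P$ as in (2.1) or (2.2). By Lemma 2(b), $K$ is $\mathcal S$-regular and $K=P+O(\delta)$. For small $\delta$, its proper principal submatrices are positive definite. No replacement or truncation then takes place, and $w$ is $\mathcal S$-regular. Using $w^\top Kw=1-r^\top M^{-1}r$, one finds
$$C_{pp}=1+\sum_{a\ne b}E_{ab},\qquad E_{ab}=s_as_b\,\kappa_G(w_a,w_b)-w_a^\top Kw_b .$$
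Every $E_{ab}$ vanishes at $F_P$, so $R(F_P)=P$.

If $w_a$ and $w_b$ are nonzero at $F_P$, they are linearly independent there, and $E_{ab}$ is $\mathcal S$-regular by Lemma 2(b). Otherwise one of them is $O(\delta)$, and (6.3) gives
$$E_{ab}=O(\delta)\,\|w_a\|\,\|w_b\|=O(\delta^2).$$
In that case $E_{ab}$ is $\mathcal S$-regular with zero influence function. Hence $C$ and $R$ are $\mathcal S$-regular, which proves (iii).

The sizes of three sets as in (ii) add up to at least $2p$. Conversely, three disjoint complements of size $p-k$ exist when $k\ge2p/3$. $\square$

For Theorem 2, the classes in Lemma 3 must be shown to be singletons. The reason is that an invariance along $d_{kl}$ involves the ratio $c_k/c_l$, which no proper margin determines. The next lemma makes this precise by an almost orthogonality argument, of a kind familiar in harmonic analysis.

**Lemma 4.** *Let $S_1,\dots,S_m$ be proper subsets. Let $U_a(x;P_{S_a})$ be jointly measurable. For each nonsingular $P_{S_a}$, let it be a function of $x_{S_a}$ that is bounded together with each of its derivatives. Then the following holds for almost every $P\in\mathcal P_0$. If a finite linear combination $f$ of translates of the $U_a(\cdot\,;P_{S_a})$ vanishes on $H$ and is invariant in some direction $d_{kl}$ with $k\neq l$, then $f=0$.*

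**Proof of Lemma 4:** First let $\phi$ be a function on $\mathbb R^2$ that is bounded together with its first two derivatives. Put $u_\theta=(\cos\theta,\sin\theta)^\top$ and
$$J_N(\theta)=\frac1N\int_1^{e^N}\nabla\phi(tu_\theta)\,\frac{dt}t .$$
Integration by parts in $t$ bounds the component of $J_N(\theta)$ along $u_\theta$ by $3\sup|\phi|/N$. The orthogonal component is $N^{-1}\int_1^{e^N}\zeta_t(\theta)\,dt/t$, where
$$\zeta_t(\theta)=t^{-1}\partial_\theta\{\phi(tu_\theta)\}.$$
For $s\ge1$ one has $\partial_\theta\zeta_s=O(s)$. Integration by parts in $\theta$ then gives, for $1\le s\le t$,
$$\int_0^{2\pi}\zeta_s\zeta_t\,d\theta=-\frac1t\int_0^{2\pi}\phi(tu_\theta)\,\partial_\theta\zeta_s\,d\theta=O(s/t).$$
Consequently
$$\int_0^{2\pi}\|J_N\|^2d\theta=O(N^{-2})+O\Big(N^{-2}\int_1^{e^N}\!\!\int_1^t\frac st\,\frac{ds}s\,\frac{dt}t\Big)=O(1/N).$$
These bounds are summable over $N=1,4,9,\dots$, so
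$$J_N(\theta)\to0\ \text{ along the squares, for almost every }\theta.\tag{6.6}$$

Now fix $k\ne l$, put $u=d_{kl}/\|d_{kl}\|$, and define the averages
$$A_N\varphi(x)=\frac1{2N}\int_{1\le|t|\le e^N}\varphi(x+tu)\,\frac{dt}{|t|}.$$
It will be shown that, for almost every $P\in\mathcal P_0$,
$$A_N\partial_kU_a(x)\to0\ \text{ along the squares, for all }x\text{ and }a.\tag{6.7}$$

If $k\notin S_a$, this is trivial. If $l\notin S_a$, then $\partial_kU_a$ is a multiple of the derivative of $U_a$ in the direction $u$, and integration by parts in $t$ suffices.

In the remaining case $k,l\in S_a$. Choose $j\notin S_a$. Under $F_P$, the variable $x_j$ is a positive multiple of $\omega^\top x_{-j}$ for a unique unit vector $\omega$, where the subscript $-j$ denotes deletion of variable $j$. The map $P\mapsto(P_{-j},\omega)$ is a diffeomorphism of $\mathcal P_0$ onto the product of the nonsingular correlation matrices of order $p-1$ and the unit vectors without zero components.

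The function $U_a$ depends only on $P_{-j}$, whereas $u$ is proportional to $\omega_le_k-\omega_ke_l$. When $\omega$ is uniform on the sphere, this direction is uniform in the $(k,l)$ plane. Fix $P_{-j}$ and $x$, and apply (6.6) to
$$\phi(y_1,y_2)=U_a(x+y_1e_k+y_2e_l).$$
This gives the convergence in (6.7) for almost every $\omega$. By Fubini's theorem, it holds at all rational $x$ for almost every $P$. The functions $A_N\partial_kU_a$ are uniformly Lipschitz, so it then holds at all $x$.

Take a $P$ for which (6.7) holds for all pairs $k\ne l$, and let $f$ be as in the statement. By invariance, $\partial_kf=A_N\partial_kf$. Since $A_N$ commutes with translations, (6.7) shows that the right side tends to zero. So $f$ does not depend on $x_k$, and (6.4) gives $f=0$. $\square$

**Proof of Theorem 2:** To see that (iii) implies (i), take the entries as the statistics.

Assume (i). Let $T_a$ be a statistic on $S_a$ with influence function $\psi_a$, and put
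$$U_a(x;P_{S_a})=E\psi_a(x+X),\qquad X\sim F_P.\tag{6.8}$$
Being an almost everywhere limit of measurable difference quotients, $\psi_a$ has a version that is jointly measurable in $x$ and $P_{S_a}$. So Lemma 4 applies to the $U_a$. Choose $P$ outside its exceptional set.

By the chain rule, $R$ is $\mathcal S$-regular at $P$, and the function $W$ of Lemma 1 is a linear combination of the $U_a$. Apply Lemma 3 to $W$. If a class had two elements, Lemma 3(a) and Lemma 4 would give $f=0$. All classes are therefore singletons, and Lemma 3(c) yields (ii).

Assume (ii), and define $R$ by (3.1). Its diagonal entries equal one. The Schur complement of $M$ is $(s_as_b\,\kappa_G(u_a,u_b))$, which is positive semidefinite by Lemma 2(a). Every entry depends only on the variables in $Z$ and at most two of the first three, hence on one of the three given sets, say $S$.

Near $F_P$ with $P\in\mathcal P$, no replacement takes place, $s_a>0$, and $u_a,u_b$ are linearly independent for $a\ne b$. Lemma 2(b), applied with the family $\{S\}$, shows that the entry is $\{S\}$-regular. Since it depends only on the margin $S$, the same is true at every $P$ with $P_S$ nonsingular.

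Finally, at $F_P$ the term $s_as_b\,\kappa_G(u_a,u_b)$ is the partial covariance of $x_a$ and $x_b$ given $x_Z$. Hence $R(F_P)=P$. $\square$

**Proof of Corollary 1:** The first inequality follows from Theorem 2. For the second, fix a set $A$ of four variables. Let $N(A)$ be the number of pairs $(\{i,j\},l)$ with $i,j,l$ distinct elements of $A$ and $l\in S_{ij}$. The claim is that $N(A)\ge2$. This is clear if $A\subseteq S_{ij}$ for some $i,j\in A$.

Otherwise, consider block diagonal matrices $P=P_A\oplus I$, with $P_A$ in the four-dimensional version of $\mathcal P_0$. The margins $S_{ij}$ with $i,j\in A$ are then nonsingular. Both the null vector and $I-P$ are supported on $A$, so the proof of Lemma 1 uses only the entries $R_{ij}$ with $i,j\in A$. It gives a function $W$ whose restriction to $\mathbb R^A$ satisfies (2.3).

This restriction is a linear combination of functions of the type considered in Lemma 4, on the proper subsets $S_{ij}\cap A$ of $A$. As in the proof of Theorem 2, Lemmas 3 and 4 show that three of these subsets have size three. Hence $N(A)\ge3$ in this case.

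Each pair $(\{i,j\},l)$ is counted in $p-3$ sets $A$. Therefore
$$(p-3)\sum_{i<j}(|S_{ij}|-2)\ge2\binom p4,$$
which is the stated bound. $\square$

**Proof of Theorem 3:** Define $U_a$ by (6.8), and take $P$ outside the exceptional set of Lemma 4. Write $\psi=(\psi_1,\dots,\psi_m)^\top$, let $\Omega$ be its covariance matrix under $F_P$, and put
$$\mu_a=\tfrac12\operatorname{tr}\{(I-P)\nabla^2U_a(0)\}.$$
The first step is to show that, under $F_{P_n}$,
$$Z_n=\sqrt n\,\{T_n-T(F_P)\}\xrightarrow{d}N(h\mu,\Omega).\tag{6.9}$$

For each $a$, the $S_a$-margins of $F_P$ and $F_{P_n}$ are nonsingular normal distributions whose covariances differ by $O(n^{-1/2})$. Their $n$-fold products are therefore contiguous (van der Vaart 1998, Chapters 6 and 7). The remainder in (4.1) involves only the variables in $S_a$, so it stays $o_p(n^{-1/2})$ under $F_{P_n}$. By (6.1), $\sqrt n\int\psi\,dF_{P_n}\to h\mu$.

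To handle the covariances, write $X_n=\sqrt{1-t}\,X+\sqrt t\,X^0$, where $t=h/\sqrt n$ and $X^0$ is standard normal and independent of $X\sim F_P$. Then $X_n\sim F_{P_n}$, $X_n\to X$, and the densities of the $S_a$-margins converge in $L^1$. Approximating the bounded function $\psi_a$ by bounded continuous functions of $x_{S_a}$ shows that $\psi_a(X_n)\to\psi_a(X)$ in mean square. The covariance matrix of $\psi(X_n)$ thus tends to $\Omega$, and Lindeberg's theorem gives (6.9).

The second step is to show that
$$\mu\in\operatorname{range}(\Omega).\tag{6.10}$$
Suppose $\Omega\gamma=0$. Then $\gamma^\top\psi=0$ almost surely under $F_P$. Translates of $F_P$ by vectors of $H$ are equivalent to $F_P$, so $W=\sum_a\gamma_aU_a$ vanishes on $H$. Assume that $W$ is not identically zero. Every $S_a$ omits at least two variables, so Lemma 3(b) gives a class with at least two elements. The nonzero function $f$ of Lemma 3 then contradicts Lemma 4. Hence $W=0$, and in particular $\gamma^\top\mu=0$. This proves (6.10).

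(a) The eigenvalue $\lambda_p(P)=0$ is simple. So $\lambda_p\circ g$ is differentiable at $T(F_P)$, with the same gradient $\gamma$ as $c^\top g\,c$. Fisher consistency along $Q=(1-t)P+tI$, together with (2.2) and (6.1), gives $\gamma^\top\mu=1$. By (6.10), $\sigma^2=\gamma^\top\Omega\gamma$ is positive. The result follows from (6.9) and the delta method.

(b) Put $f_n(z)=\sqrt n\,\ell_n(T(F_P)+z/\sqrt n)$. These functions have a common Lipschitz constant on balls whose radii tend to infinity. Suppose the stated convergence holds for two values $h_1\ne h_2$. Then $f_n(Z_n)\to h_i$ in probability under the corresponding models.

Since $Z_n$ is tight, the sequence $f_n(0)$ is bounded. A subsequence of $f_n$ therefore converges locally uniformly to a continuous function $f_\infty$. By (6.9), $f_\infty=h_i$ on the support of $N(h_i\mu,\Omega)$. By (6.10), both supports equal $\operatorname{range}(\Omega)$, which is a contradiction. $\square$
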